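# On the existence of maximum penalised likelihood estimates in joint models with partly interval-censored data – a threshold at one half of the information

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint model for a longitudinal covariate and a partly interval-censored event time can be fitted by maximising a penalised likelihood over the regression parameters and the random effects together. This article asks when that maximum exists. With a random intercept and slope, one exactly observed event makes the criterion unbounded. Local maxima obey a sharp threshold. Suppose the association is weak, measurement does not depend on the outcome, and a fraction $\rho$ of the information is missing. Then there is a local maximum near the true parameter if $\rho<1/2$, and only a saddle point if $\rho>1/2$. In the first case, both the estimated association and the null variance of its Wald statistic are inflated by $(1-\rho)/(1-2\rho)$. A corresponding criterion covers measurements that stop at the event. The threshold also has global consequences. Beyond it, a true null association can fit worse than every other value. For a random intercept under right censoring, the limiting estimating equations then have no solution of the correct sign, however strong the association.

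## 1 Introduction

Biomarkers such as tumour size are recorded with error at a few clinic visits, and progression is often known only to have occurred between two visits. Joint models link the two kinds of data through a latent trajectory for each patient (Tsiatis and Davidian, 2004). The parameter of most clinical interest is usually the association between this trajectory and the hazard.

The standard analysis integrates the random effects out of the likelihood (e.g. Zeng and Cai, 2005). Webb et al. (2024) instead define a maximum penalised likelihood (MPL) estimate by maximising over the random effects as well. This is a form of the h-likelihood approach (Lee and Nelder, 1996; Ha et al., 2017). Their theory lets the number of measurements per individual diverge, whereas their application has 3.4 on average.

Maximising over unobserved quantities has long been known to cause inconsistency (Neyman and Scott, 1948; Little and Rubin, 1983; Meng, 2009). Quantitative results concern small measurement error (Stefanski and Carroll, 1985), small random effects (Breslow and Lin, 1995) or a vanishing approximation error (Ogden, 2017). Two works are closer to ours. Solari (1969) showed that the likelihood equations of a linear functional relationship with unknown variances give a saddle point. Ghorbani et al. (2019) found a threshold at which mean-field inference for topic models becomes unstable and reports spurious structure. We know of no result that says how much measurement error joint maximisation can tolerate in a survival model.

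In this article we determine that amount, with the noise level and the number of measurements held fixed. In the simplest design, the error variance of an individual's average measurement must be smaller than the variance between individuals. The local threshold holds under every censoring pattern. The same constant appears globally, as the sharp constant in Talagrand's (1996) transportation inequality.

Section 2 specifies the model, and Section 3 shows that the penalised likelihood is unbounded. Section 4 gives the threshold, its effect on inference and a correction. Section 5 contains the global results and Section 6 discusses limitations. Assumptions, lemmas and proofs are in the Supplementary Material.

## 2 Model setup

Individual $i=1,\dots,n$ has trajectory
$$z_i(t)=\phi(t)^\top\alpha+\xi(t)^\top\kappa_i,\qquad \kappa_i\sim N(0,\Sigma),$$
with $\Sigma$ positive definite. The event time $Y_i$ has hazard
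$$h_i(t)=h_0(t)\exp\{x_i^\top\beta+\gamma z_i(t)\},\qquad h_0(t)=\sum_u\theta_u\psi_u(t),\quad\theta\ge0, \tag{2.1}$$
cumulative hazard $H_i$ and survival function $S_i$.

The design $D_i$ consists of $x_i$, a schedule of measurement times in $[0,\tau]$, and a partition of $(0,\infty)$ into finitely many intervals. The last interval is $(C_i,\infty)$ with $C_i\le\tau$, and some of the others may be marked as monitored. The outcome is the exact time $t_i=Y_i$ if it falls in a monitored interval. Otherwise it is the interval containing $Y_i$, with endpoints $t_i^L<t_i^R$. With the convention $S_i(\infty)=0$, the survival log-likelihood is
$$l_i=\ln h_i(t_i)-H_i(t_i)\qquad\text{or}\qquad l_i=\ln\{S_i(t_i^L)-S_i(t_i^R)\}.$$

The design and the outcome together determine which scheduled measurements are recorded, so measurement may stop at the event. We call it *uninterrupted* if the recorded times depend on $D_i$ alone. The recorded values are
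$$\tilde z_i=B_i\alpha+G_i\kappa_i+\varepsilon_i,$$
where the rows of $B_i$ and $G_i$ are $\phi^\top$ and $\xi^\top$ at those times, and the errors are independent $N(0,\sigma_\varepsilon^2)$. Write $\zeta=(\beta,\gamma,\theta,\alpha)$ and $\omega=(\sigma_\varepsilon^2,\Sigma)$, with true values $\zeta_0$ and $\omega_0$.

Our running example is the *random intercept model*. It has $\phi=\xi=1$, $\Sigma=\sigma_\kappa^2$, and $k$ uninterrupted measurements for everyone. Its reliability is
$$r=\frac{k\sigma_\kappa^2}{k\sigma_\kappa^2+\sigma_\varepsilon^2}.$$

## 3 Penalised likelihood estimation

### 3.1 Penalised likelihood

For given $\omega$, and up to a constant, the criterion of Webb et al. (2024) is
$$\Phi(\zeta,\kappa)=\sum_{i=1}^n\Big\{l_i-\frac{\|\tilde z_i-B_i\alpha-G_i\kappa_i\|^2}{2\sigma_\varepsilon^2}-\frac12\kappa_i^\top\Sigma^{-1}\kappa_i\Big\}-R(\theta,\alpha).$$
Here $R$ is a sum of non-negative quadratic roughness penalties, each multiplied by a smoothing parameter. Put
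$$V_i=(\Sigma^{-1}+G_i^\top G_i/\sigma_\varepsilon^2)^{-1},\qquad m_i=V_iG_i^\top(\tilde z_i-B_i\alpha)/\sigma_\varepsilon^2 .$$
Completing the square turns the $i$th summand into
$$l_i-\tfrac12(\kappa_i-m_i)^\top V_i^{-1}(\kappa_i-m_i)+q_i(\alpha), \tag{3.1}$$
where $q_i(\alpha)=-\frac12(\tilde z_i-B_i\alpha)^\top(\sigma_\varepsilon^2\mathrm{Id}+G_i\Sigma G_i^\top)^{-1}(\tilde z_i-B_i\alpha)$.

Let $p_i(\zeta,\omega)$ be the maximum of (3.1) over $\kappa_i$. The integrated log-likelihood is, up to a term free of $\zeta$,
$$\bar p_i=q_i+\ln\int e^{l_i}\,dN(m_i,V_i)(\kappa_i).$$
Finally, let $\Phi_p(\gamma)$ be the supremum of $\Phi$ over all arguments other than $\gamma$.

### 3.2 Absence of a global maximum

**Proposition 3.1.** *Suppose Assumption A.1(i) holds and the span of $\xi$ contains $1$ and $t$. Fix any data set with $d$ exact event times, and any variance components and smoothing parameters. There is $M<\infty$ such that*
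$$\Phi_p(\gamma)\ge d\ln|\gamma|-M\qquad\text{for all }|\gamma|\ge1 .$$
*Moreover, $\Phi$ is bounded above if and only if $d=0$.*

*Remark 3.1.* In contrast to Solari's example, no variance tends to zero here. The proposition covers the design of Study 1 in Webb et al. (2024). The MPL estimate must therefore be understood as a local maximum.

## 4 Large sample behaviour of local maxima

### 4.1 The threshold

Let $\zeta^\circ=(\beta_0,0,\theta_0,\alpha_0)$, and let $\mathcal I$ be the Fisher information of $\bar p_i$ at $(\zeta^\circ,\omega_0)$. If $e$ is the coordinate vector of $\gamma$, the efficient information for $\gamma$ is $I=1/(e^\top\mathcal I^{-1}e)$.

Replace $\gamma z_i(t)$ in (2.1) by $\xi(t)^\top w$, and let $a_i$ and $-W_i$ be the gradient and Hessian of $l_i$ in $w$ at $w=0$. Define
$$J_i=\operatorname{tr}(V_iW_i),\qquad J=\mathbb E J_i\ \text{ at }(\zeta^\circ,\omega_0).$$
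For an exact or right-censored time, $J_i$ is the prediction variance $\xi(t)^\top V_i\xi(t)$ integrated against the hazard over the time at risk.

**Proposition 4.1.** *Suppose Assumption A.1 holds and $J\ne I$. There are a closed ball $\mathcal U$ centred at $\zeta^\circ$ and a neighbourhood $\Omega$ of $\omega_0$ such that the following holds for every sufficiently small fixed $\gamma_0$. With probability tending to one, simultaneously for all $\omega\in\Omega$, the function $\Phi$ has exactly one stationary point $(\hat\zeta,\hat\kappa)$ with $\hat\zeta\in\mathcal U$. Furthermore:*

*(a) This point is a strict local maximum if $J<I$, and a saddle point if $J>I$.*

*(b) Uniformly in $\omega$, $\hat\gamma$ converges in probability to a limit of the form*
$$\frac{I}{I-J}\,\gamma_0+O\big(\gamma_0^2+|\gamma_0|\,\|\omega-\omega_0\|\big).$$

*(c) Let $\gamma_0=0$ and $J<I$, and use any consistent estimate of $\omega$. Let $\widehat{\mathrm{se}}$ be the standard error of $\hat\gamma$ from the inverse negative Hessian of $\Phi$, or from the sandwich formula of Webb et al. (2024). Then*
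$$\sqrt n\,\hat\gamma\xrightarrow{d}N\Big(0,\frac{I}{(I-J)^2}\Big),\qquad \frac{\hat\gamma}{\widehat{\mathrm{se}}}\xrightarrow{d}N\Big(0,\frac{I}{I-J}\Big).$$

*Remark 4.1.* The result is uniform in $\omega$. Hence, when $J>I$, no consistent estimate of the variance components produces a local maximum near the true parameter.

Let $I_c$ be the efficient information for $\gamma$ at $\zeta^\circ$ when the trajectories are observed. Then $\rho=1-I/I_c$ is the fraction of missing information (cf. Louis, 1982).

**Proposition 4.2.** *Under Assumption A.1 with uninterrupted measurement, $J=I_c-I$. The threshold is therefore $\rho=1/2$, and*
$$\frac{I}{I-J}=\frac{1-\rho}{1-2\rho}.$$
*In the random intercept model $\rho=1-r$, whatever the censoring pattern, baseline hazard and time-fixed covariates.*

Table 1 evaluates these limits in the random intercept model.

| Reliability $r$ | 0.95 | 0.90 | 0.80 | 0.70 | 0.60 | 0.55 |
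|---|---|---|---|---|---|---|
| Inflation $r/(2r-1)$ | 1.06 | 1.13 | 1.33 | 1.75 | 3.00 | 5.50 |
| Size of the nominal 5% Wald test | 5.6% | 6.5% | 9.0% | 13.8% | 25.8% | 40.3% |

*Table 1. Limiting inflation of a weak association, and limiting type I error.*

*Remark 4.2.* Shrinking the measurements to $m_i$ already corrects for attenuation. Maximisation then moves each trajectory towards its own outcome, which corrects a second time. The relative bias for a weak association is $\sigma_\varepsilon^2/(k\sigma_\kappa^2-\sigma_\varepsilon^2)$. It has exact order $1/k$, although the random effects have mean zero. Webb et al. (2024) had suggested that a zero mean might remove the leading bias.

### 4.2 A correction

**Proposition 4.3.** *Under Assumption A.1, and for any value of $J$, the conclusions of Proposition 4.1 hold for*
$$\Phi^\dagger=\Phi-\tfrac12\gamma^2\sum_{i=1}^nJ_i$$
*with $J$ replaced by zero.*

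The added penalty is the leading term of the Laplace determinant in the adjusted profile likelihood of Lee and Nelder (1996). It does not involve $\kappa$, so the update of the random effects is unchanged.

## 5 Global behaviour

Proposition 4.1 concerns small $\gamma$ and small $\gamma_0$. We now remove these restrictions in turn. Throughout this section Assumption A.1(i)–(iii) holds, $\omega=\omega_0$ and $R=0$.

### 5.1 Interval censoring with time-varying trajectories

Suppose there are no time-fixed covariates and no exact times. Everyone is inspected at $\tau_1<\dots<\tau_K=\tau$, and the $\psi_u$ are the indicators of the $K$ bounded intervals. Suppose also that measurement is uninterrupted with a common schedule, so that $G_i=G$, and that the span of $\xi$ contains the constants.

**Proposition 5.1.** *Let $\gamma_0=0$ and $G\Sigma G^\top\prec\sigma_\varepsilon^2\mathrm{Id}$. For every $\gamma\neq0$ there is $c_\gamma>0$ such that*
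$$\mathbb P\{\Phi_p(\gamma)-\Phi_p(0)\ge c_\gamma n\}\to1 .$$

Thus every false value of the association is preferred to the true one. In the random intercept model, the matrix condition is exactly $r<1/2$.

### 5.2 Associations of any size

Consider the random intercept model with $\alpha=0$ known, since a constant mean is absorbed by the baseline hazard. Dropping the index $i$, we have $m\sim N(0,s^2)$ and $z\mid m\sim N(m,v)$, where
$$s^2=r\sigma_\kappa^2,\qquad v=(1-r)\sigma_\kappa^2 .$$
Here $l$ is concave in $z$, so (3.1) has a unique maximiser $\hat z$. It satisfies $\hat z=m+\gamma v\hat u$, where $\hat u$ is the derivative of $l$ with respect to $\gamma z$ at $\hat z$. The limiting estimating equations for $\gamma$ and for the scale of $\theta$ are
$$\mathbb E(\hat u\hat z)=0,\qquad \mathbb E\hat u=0. \tag{5.1}$$
We first treat rare events, allowing time-fixed covariates and any censoring pattern.

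**Proposition 5.2.** *Fix any $\gamma_0$, and let the true baseline coefficients be $\epsilon\theta_0$ with $\epsilon\downarrow0$. All solutions of (5.1) with $(\beta,\gamma,\theta/\epsilon)$ in a fixed bounded set satisfy*
$$(2r-1)\gamma=r\gamma_0+O(\epsilon).$$

Under right censoring, the negative conclusion needs neither rare events nor a bound on $\gamma$. Suppose there are no time-fixed covariates, and that we observe $T=\min(Y,C)$ and $\delta=1\{Y\le C\}$, with $\mathbb P(C=\tau)>0$. Let the fitted cumulative baseline hazard $\Lambda$ be any finite measure on $[0,\tau]$. Then $\hat u=\delta-\Lambda(T)e^{\gamma\hat z}$, and the full set of limiting equations is
$$\mathbb E(\hat u\hat z)=0,\qquad \mathbb E\Big\{\delta b(T)-e^{\gamma\hat z}\int_0^Tb\,d\Lambda\Big\}=0\quad\text{for all bounded measurable }b. \tag{5.2}$$

**Proposition 5.3.** *(a) If $r\le1/2$ and $\gamma_0\ge0$, then (5.2) has no solution with $\gamma>0$.*

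*(b) If $r>1/2$ and $\gamma_0>0$, and the true baseline hazard is multiplied by a sufficiently small $\epsilon>0$, then (5.2) has a solution with $\gamma=\gamma_0r/(2r-1)+O(\epsilon)$.*

Negative associations follow by changing the sign of $z$. The constant one half is therefore sharp for every non-zero association.

## 6 Discussion and concluding remarks

Joint maximisation has an exact breakdown point, and its bias and type I error become substantial well before that point is reached. Both $I$ and $J$ can be estimated from separate fits of the two submodels, so their ratio is available as a diagnostic in advance. In the simulations of Webb et al. (2024), the measurement error is small relative to the random effects. Our results are compatible with the small biases reported there.

Several limitations remain. We have treated one longitudinal covariate, and Section 4 keeps the number of basis functions fixed. The correction removes only the leading bias, and we do not claim consistency at a fixed $\gamma_0\ne0$. Propositions 5.2 and 5.3 concern the limiting equations. We have not determined whether Proposition 5.3(a) extends to interval censoring at every event rate.

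# Supplementary Material

Below, $M$ is a finite constant that may change between occurrences, and $\nabla$ acts on $\zeta$.

## A Assumptions and Lemmas

**Assumption A.1.**

(i) The functions $\phi,\xi,\psi_u$ are fixed in number and bounded on $[0,\tau]$, with $\psi_u\ge0$ and $\inf_t\sum_u\psi_u(t)>0$.

(ii) Individuals are independent and identically distributed. The covariates $x_i$ and the number of scheduled measurements are bounded. The design, random effects and measurement errors are independent, and given all three, $Y_i$ has hazard (2.1).

(iii) Every component of $\theta_0$ is positive, and $\mathcal I$ is non-singular.

(iv) The smoothing parameters are $o_P(\sqrt n)$.

**Lemma A.1.** *Under Assumption A.1, the following hold uniformly on a compact neighbourhood of $(\zeta^\circ,\omega_0)$.*

*(a) The ratio $\exp\{l_i(\zeta,\kappa_i)-l_i(\zeta^\circ,\kappa_i)\}$ and its derivatives up to order three are bounded by $Me^{M\|\kappa_i\|}$.*

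*(b) Expression (3.1) is strongly concave in $\kappa_i$ on the whole space.*

*(c) The function $p_i$ is smooth, and its derivatives in $(\zeta,\omega)$ of orders one to three are bounded by $Me^{M\|\tilde z_i\|}$.*

These envelopes have all moments. Indeed, $\tilde z_i$ is a subvector of the scheduled measurements, which given $D_i$ are Gaussian with bounded dimension, mean and covariance. This justifies the differentiations under expectations below, including the information identities for $\bar p_i$.

**Lemma A.2.** *At points of this neighbourhood with $\gamma=0$, we have $\nabla p_i=\nabla\bar p_i$ and $\nabla^2p_i=\nabla^2\bar p_i+J_iee^\top$.*

The last lemma is a version of the dual form of Talagrand's inequality (Bobkov and Götze, 1999).

**Lemma A.3.** *Let $m\sim N(0,S)$, let $V\succeq S$ be positive definite, and let $l\le0$ be continuous. Put*
$$Q_Vl(m)=\max_\kappa\{l(\kappa)-\tfrac12(\kappa-m)^\top V^{-1}(\kappa-m)\}.$$
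*Then $\mathbb E\,Q_Vl(m)\ge\ln\mathbb E\,e^{l(m)}$.*

## B Proofs

**Proof of Proposition 3.1.** Take $\alpha=0$, $\beta=0$ and all $\theta_u=1$, so that $0<c_1\le h_0\le c_2$. For censored individuals take $\kappa_i=0$. Their contributions are finite and free of $\gamma$. For an exact time choose $\kappa_i$ so that
$$\gamma z_i(t)=|\gamma|(t-t_i)+\ln|\gamma| .$$
The intercept and slope of $z_i$ are bounded over $|\gamma|\ge1$. Hence $\kappa_i$ can be chosen bounded, and all quadratic terms in $\Phi$ stay bounded. Also $h_i(t_i)\ge c_1|\gamma|$ and
$$H_i(t_i)\le c_2\int_0^{t_i}|\gamma|e^{|\gamma|(t-t_i)}dt\le c_2 .$$
Thus $l_i\ge\ln|\gamma|+\ln c_1-c_2$, which proves the inequality. If $d=0$, every term of $\Phi$ is non-positive. ∎

**Proof of Proposition 4.1.** Let $P_n=n^{-1}(\sum_ip_i-R)$. By Lemma A.1(b), stationary points of $\Phi$ with $\zeta$ near $\zeta^\circ$ correspond one-to-one to those of $P_n$. The two Hessians have the same numbers of positive and zero eigenvalues.

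Put $\Psi(\zeta,\omega,\gamma_0)=\mathbb E_{\gamma_0}\nabla p_i(\zeta,\omega)$. By Lemma A.1, $\Psi$ is twice continuously differentiable. We claim that
$$\Psi(\zeta^\circ,\omega,0)=0\quad\text{for all }\omega\text{ near }\omega_0. \tag{B.1}$$
The $\beta$ and $\theta$ components of $\nabla p_i$ are survival scores, which have mean zero. The $\gamma$ component is the survival score in the direction $\phi^\top\alpha_0$, plus $a_i^\top m_i$. This last term and the $\alpha$ component are linear in $\tilde z_i-B_i\alpha_0$. When $\gamma_0=0$, that vector has mean zero given the design and the outcome. This proves (B.1).

At $(\zeta^\circ,\omega_0,0)$, Lemma A.2 and the information identities give
$$\partial_\zeta\Psi=-A,\qquad \partial_{\gamma_0}\Psi=\mathcal Ie,\qquad \operatorname{Var}(\nabla p_i)=\mathcal I,\qquad\text{where }A=\mathcal I-Jee^\top .$$
The $(\beta,\theta,\alpha)$ block of $A$ is positive definite, and its Schur complement is $I-J$. So $A$ is invertible, with $e^\top A^{-1}e=1/(I-J)$. It is positive definite if $J<I$ and indefinite if $J>I$.

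Choose the radius $\eta$ of $\mathcal U$, a compact $\Omega$ and the range of $\gamma_0$ so that $\|\mathrm{Id}+A^{-1}\partial_\zeta\Psi\|\le1/4$ throughout. By (B.1), we may shrink the range of $\gamma_0$ so that also $\|A^{-1}\Psi(\zeta^\circ,\omega,\gamma_0)\|\le\eta/4$ and $|\gamma_0|\le\eta/2$.

By the uniform law of large numbers, $\nabla P_n$ and $\nabla^2P_n$ converge in probability to $\Psi$ and $\partial_\zeta\Psi$, uniformly on $\mathcal U\times\Omega$. With probability tending to one, the map
$$\zeta\mapsto\zeta+A^{-1}\nabla P_n(\zeta,\omega)$$
is then a $1/2$-contraction of $\mathcal U$ into its interior for all $\omega\in\Omega$. Its fixed point $\hat\zeta$ is the unique stationary point in $\mathcal U$. It converges uniformly to the zero $\zeta^*(\omega,\gamma_0)$ of $\Psi$.

The contraction bound shows that every matrix on the segment from $A$ to $-\nabla^2P_n$ is invertible. These two symmetric matrices therefore have the same signature, which proves (a).

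By the implicit function theorem $\zeta^*$ is twice continuously differentiable, and (B.1) gives $\zeta^*(\omega,0)=\zeta^\circ$. Moreover
$$e^\top\partial_{\gamma_0}\zeta^*(\omega_0,0)=e^\top A^{-1}(A+Jee^\top)e=\frac{I}{I-J}.$$
Integrating $\partial_{\gamma_0}\zeta^*(\omega,\cdot)$ from $0$ to $\gamma_0$ proves (b).

For (c), the functions $\nabla p_i(\zeta^\circ,\omega)$ have mean zero by (B.1). They are Lipschitz in $\omega$ with a square-integrable constant. Their empirical process is therefore asymptotically equicontinuous (van der Vaart, 1998, Example 19.7 and Lemma 19.24). With Assumption A.1(iv), this gives $\sqrt n\,\nabla P_n(\zeta^\circ,\hat\omega)\xrightarrow{d}N(0,\mathcal I)$. By Taylor expansion, $\sqrt n\,\hat\gamma$ is asymptotically centred normal with variance
$$e^\top A^{-1}\mathcal IA^{-1}e=\frac1{I-J}+\frac{J}{(I-J)^2}=\frac I{(I-J)^2}.$$
Let $F$ be the negative Hessian of $\Phi$ in $(\zeta,\kappa)$, and let $R''$ be the Hessian of $R$. The sandwich matrix is $F^{-1}(F-R'')F^{-1}$. With $N=-n\nabla^2P_n$, the $\zeta$ blocks of $F^{-1}$ and of the sandwich are $N^{-1}$ and $N^{-1}-N^{-1}(\nabla^2R)N^{-1}$. Both equal $n^{-1}\{A^{-1}+o_P(1)\}$. Hence $n\,\widehat{\mathrm{se}}^2\to1/(I-J)$ in probability. ∎

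**Proof of Proposition 4.2.** For each $w$, $e^{l_i}$ is a density for the outcome given $D_i$. Differentiating twice gives $\mathbb E(W_i\mid D_i)=\mathbb E(a_ia_i^\top\mid D_i)$. Since $V_i$ depends only on $D_i$, it follows that $J=\mathbb E(a_i^\top V_ia_i)$.

At $\zeta^\circ$, the outcome is independent of $\tilde z_i$ given $D_i$. The $\alpha$ score is therefore orthogonal to the other scores. Observing $z_i$ leaves the $(\beta,\theta)$ scores unchanged and adds $a_i^\top(\kappa_i-m_i)$ to the $\gamma$ score. Given the observed data, this term has mean zero and variance $a_i^\top V_ia_i$. Hence $I_c=I+J$.

In the random intercept model, the $\gamma$ score is $(\alpha_0+m_i)a_i$. Here $a_i=\theta_0^\top\partial_\theta l_i$ is a nuisance score. Also $m_i$ has mean zero and is independent of the design and outcome, so $m_ia_i$ is the efficient score. Thus $I=r\sigma_\kappa^2\,\mathbb Ea_i^2$ and $J=(1-r)\sigma_\kappa^2\,\mathbb Ea_i^2$. ∎

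**Proof of Proposition 4.3.** The profile becomes $p_i-\gamma^2J_i/2$. The function $J_i$ and its derivatives are bounded, by the argument for Lemma A.1(a), so Lemma A.1 still holds. Lemma A.2 now holds without the term $J_iee^\top$. The proof of Proposition 4.1 applies with $A=\mathcal I$. ∎

**Proof of Proposition 5.1.** Fix $\gamma\ne0$ and $\alpha=\alpha_0$. Then $m_i\sim N(0,S)$ with $S=\Sigma-V$, independently of the outcome. The matrix condition is equivalent to $V^{-1}\prec2\Sigma^{-1}$, and hence to $S\prec V$. Choose $0<c<1$ with $S\preceq cV$.

Let $\pi_1,\dots,\pi_{K+1}>0$ be the true outcome probabilities, and let $l^{(j)}(\kappa)$ be the log-likelihood of outcome $j$. Evaluate the model survival function at $\kappa=m$ and average over $m\sim N(0,S)$. As $\theta_j$ increases from $0$ to $\infty$, this average at $\tau_j$ decreases continuously from its value at $\tau_{j-1}$ to zero, where $\tau_0=0$. Choosing $\theta_1,\dots,\theta_K$ in turn, we can therefore arrange that $\mathbb E\,e^{l^{(j)}(m)}=\pi_j$ for all $j$. Lemma A.3 gives
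$$\mathbb E\,Q_Vl^{(j)}(m)\ \ge\ \mathbb E\,Q_{cV}l^{(j)}(m)\ \ge\ \ln\pi_j .$$

For the right-censored outcome, the first inequality is strict. Along the direction in which $\xi^\top\kappa$ increases by a unit constant, $l^{(K+1)}$ has derivative $\gamma l^{(K+1)}\neq0$. So the maximiser in $Q_{cV}l^{(K+1)}(m)$ never equals $m$, and weakening the quadratic penalty strictly increases the maximum.

The law of large numbers now gives a constant $c_\gamma>0$ with
$$n^{-1}\Big\{\Phi_p(\gamma)-\sum_iq_i(\alpha_0)\Big\}\ge\sum_j\pi_j\ln\pi_j+2c_\gamma+o_P(1).$$
At $\gamma=0$, the survival terms are at most the maximised multinomial log-likelihood, which is $n\sum_j\pi_j\ln\pi_j+o_P(n)$. Also $\max_\alpha\sum_i\{q_i(\alpha)-q_i(\alpha_0)\}$ is half a chi-squared variable with bounded degrees of freedom. The result follows. ∎

**Proof of Proposition 5.2.** Let $\Delta=1\{Y\le C\}$, and evaluate $H$ at $\hat z$. The possible outcomes give:

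- for an exact time, $\hat u=1-H(t)$;
- for a bounded interval, $\hat u=-H(t^L)+y/(e^y-1)$, where $y=H(t^R)-H(t^L)$;
- for a right-censored time, $\hat u=-H(C)$.

In every case $\hat u\le1$ and $|\hat u-\Delta|\le H(\tau)$. The first bound gives $\gamma\hat z\le\gamma m+\gamma^2v$, and hence $H(\tau)\le\epsilon Me^{M|m|}$.

Write $\Lambda(t)=\int_0^th_0$ for the fitted baseline. Up to factors $Me^{M|m|}$ in the remainders, we obtain
$$\begin{aligned}
\Delta=1:&\quad \hat u=1+O(\epsilon), &&\hat z=m+\gamma v+O(\epsilon),\\
\Delta=0:&\quad \hat u=-\Lambda(C)e^{x^\top\beta+\gamma m}+O(\epsilon^2), &&\hat z=m+O(\epsilon).
\end{aligned}$$
In the same sense, $\mathbb P(\Delta=1\mid D,m)=\epsilon g(D)e^{\gamma_0m}+O(\epsilon^2)$ for a bounded function $g$.

Put $\pi=\mathbb P(\Delta=1)$, which has exact order $\epsilon$, and $\pi'=\mathbb E\{\Lambda(C)e^{x^\top\beta+\gamma m}\}$. The variable $m$ is independent of $D$, and $\mathbb E(me^{cm})=cs^2\,\mathbb Ee^{cm}$ for every $c$. Therefore
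$$\mathbb E\hat u=\pi-\pi'+O(\epsilon^2),\qquad \mathbb E(\hat u\hat z)=\pi(\gamma_0s^2+\gamma v)-\pi'\gamma s^2+O(\epsilon^2).$$
Setting both to zero gives $(s^2-v)\gamma=s^2\gamma_0+O(\epsilon)$. ∎

**Proof of Proposition 5.3.** Write $h_*$ and $\Lambda_*$ for the true baseline hazard and its integral. For $\gamma>0$ and $\lambda\ge0$, define $Z=Z(m,\lambda)$ and $H=H(m,\lambda)$ by
$$Z+\gamma vH=m,\qquad H=\lambda e^{\gamma Z}.$$
Then $\hat z=Z(m+\gamma v\delta,\Lambda(T))$. Differentiation gives
$$Z_m=\frac1{1+\gamma^2vH}\in(0,1],\qquad H_m=\gamma HZ_m,\qquad \lambda Z_\lambda=-vH_m. \tag{B.2}$$
Since $Z\le m$, the function $Z$ and its first two derivatives in $(m,\lambda,\gamma)$ are bounded by $Me^{M|m|}$, locally uniformly in $(\lambda,\gamma)$.

*Part (a).* Here $s^2\le v$. Suppose $(\gamma,\Lambda)$ solves (5.2) with $\gamma>0$. The second equation says that
$$\mathbb P(C\ge t)f_Y(t)\,dt=\mathbb E\big(1\{T\ge t\}e^{\gamma\hat z}\big)\,d\Lambda(t), \tag{B.3}$$
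where $f_Y$ is the density of $Y$. We have $Z(m,\Lambda(\tau))\le\hat z\le m+\gamma v$, so both coefficients in (B.3) lie between positive constants. Thus $\Lambda$ has a density $h$ that is bounded above and away from zero.

*Step 1: the conditional laws of $m$.* Let $f$ be the density of $\ln E-\gamma_0(z-m)$, where $E$ is an independent unit exponential variable. It is smooth, positive and log-concave, because convolution preserves log-concavity. For $t>0$ put $y_t=\ln\Lambda_*(t)$. The densities of $m$ given $Y=t$ and given $Y>t$ are
$$\nu_t(m)\propto e^{-m^2/2s^2}f(y_t+\gamma_0m),\qquad \bar\nu_t(m)\propto e^{-m^2/2s^2}\int_{y_t}^\infty f(y+\gamma_0m)\,dy .$$
Log-concavity and $\gamma_0\ge0$ imply that:

1. $(\ln\nu_t)''\le-1/s^2$;
2. $\nu_{t'}/\nu_t$ is non-increasing in $m$ whenever $t'>t$;
3. $\bar\nu_t/\nu_t$ is non-increasing in $m$.

*Step 2: a test function.* Define
$$c(t)=\int Z(m+\gamma v,\Lambda(t))\,\nu_t(m)\,dm .$$
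We may also write $\nu_t(m)\propto e^{-m^2/2s^2}\,\mathbb E[\exp\{\gamma_0z-\Lambda_*(t)e^{\gamma_0z}\}\mid m]$. Dominated convergence then shows that $c(t)$ is a continuously differentiable function of $(\Lambda(t),\Lambda_*(t))\in[0,\infty)^2$. So $c$ is Lipschitz.

Take $b=c+c'\Lambda/h$, which is bounded and satisfies $\int_0^tb\,d\Lambda=c(t)\Lambda(t)$. Subtracting the two equations in (5.2) gives
$$\mathbb E\Big[\hat u\{\hat z-c(T)\}-\delta\,\frac{c'(T)\Lambda(T)}{h(T)}\Big]=0. \tag{B.4}$$
We show that the left side is positive.

*Step 3: events.* Condition on $\delta=1$ and $T=t>0$, so that $m\sim\nu_t$. Evaluate $Z$ and $H$ at $(m+\gamma v,\Lambda(t))$. Since $\mathbb EZ=c(t)$ and $Z=m+\gamma v-\gamma vH$,
$$\mathbb E\{(1-H)(Z-c(t))\}=-\operatorname{Cov}(H,m)+\gamma v\operatorname{Var}(H).$$
As $Z$ increases in $m$, property 2 shows that the variation of $\nu_t$ contributes non-positively to $c'(t)$. By (B.2), for almost every $t$,
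$$-c'(t)\Lambda(t)/h(t)\ge-\Lambda(t)\,\mathbb EZ_\lambda=v\,\mathbb EH_m .$$
Write $\ln\nu_t=-m^2/2s^2+\chi(m)$, with $\chi$ concave. Integration by parts gives
$$\mathbb EH_m=\operatorname{Cov}\{H,\ m/s^2-\chi'(m)\}\ge\operatorname{Cov}(H,m)/s^2,$$
because $H$ and $-\chi'$ are both non-decreasing. The conditional contribution to (B.4) is therefore at least
$$(v-s^2)\,\mathbb EH_m+\gamma v\operatorname{Var}(H)>0 .$$

*Step 4: censored times.* Condition on $\delta=0$ and $T=t>0$, so that $m\sim\bar\nu_t$. Evaluate $Z$ and $H$ at $(m,\Lambda(t))$. The contribution to (B.4) is $\int H\{c(t)-Z\}\,\bar\nu_t\,dm$. Consider the ratio
$$\frac{H\,\bar\nu_t(m)}{\nu_t(m-\gamma v)}=H\cdot\frac{\bar\nu_t(m)}{\nu_t(m)}\cdot\frac{\nu_t(m)}{\nu_t(m-\gamma v)} .$$
By (B.2) and properties 3 and 1, its logarithmic derivative is at most $\gamma+0-\gamma v/s^2\le0$. The density proportional to $H\bar\nu_t$ is thus stochastically smaller than $\nu_t(\cdot-\gamma v)$. Under the latter density, the increasing function $Z$ has mean $c(t)$. So the contribution is non-negative. Censoring at $t=0$ contributes zero.

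Since $\mathbb P(\delta=1)>0$, Steps 3 and 4 contradict (B.4).

*Part (b).* Let the true baseline hazard be $\epsilon h_*$. We seek $\Lambda(t)=\epsilon\int_0^te^{w}h_*$, with $w$ in the Banach space of bounded measurable functions on $[0,\tau]$. By (B.3), it suffices to find a common zero of
$$\begin{aligned}
F_\epsilon(\gamma,w)(t)&=e^{w(t)}\,\mathbb E\big(1\{Y\ge t\}e^{\gamma\hat z}\mid C\ge t\big)-\mathbb E\big(1\{Y\ge t\}e^{\gamma_0z}\big),\\
G_\epsilon(\gamma,w)&=\epsilon^{-1}\mathbb E(\hat u\hat z).
\end{aligned}$$
Given $z$, the density of $Y$ on $[0,\tau]$ is $\epsilon h_*e^{\gamma_0z}\{1+O(\epsilon e^{\gamma_0z})\}$. Both $\Lambda$ and its derivative in $w$ are $O(\epsilon)$. By the bounds following (B.2), the two maps and their Fréchet derivatives are therefore within $O(\epsilon)$, locally uniformly, of those of
$$F_0=e^{w+\gamma^2s^2/2}-c_0,\qquad G_0=\int_0^\tau\big[c_0\{\gamma_0s^2-\gamma(s^2-v)\}-\gamma s^2F_0(t)\big]\,\mathbb P(C\ge t)h_*(t)\,dt,$$
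where $c_0=\mathbb Ee^{\gamma_0z}$.

The limiting maps vanish at $\gamma=\gamma_0s^2/(s^2-v)$ and a constant $w$. At that point $\partial_wF_0=c_0\,\mathrm{Id}$. Along $F_0=0$, the derivative of $G_0$ in $\gamma$ is a non-zero multiple of $s^2-v$. The joint derivative is thus invertible. The contraction argument in the proof of Proposition 4.1 now gives a zero of $(F_\epsilon,G_\epsilon)$ within $O(\epsilon)$ of this point. ∎

**Proof of Lemma A.1.** Near $\zeta^\circ$, $h_0$ is bounded away from zero. Let $f_i=h_iS_i$. Each derivative of fixed positive order of $\ln f_i(t)$ or $\ln S_i(t)$ in $(\zeta,\kappa_i)$ is bounded by $Me^{M\|\kappa_i\|}$, uniformly in $t\le\tau$.

For a bounded interval, $l_i=\ln\int f_i$. Its derivatives are polynomials in averages, under the density $f_i/\int f_i$, of products of derivatives of $\ln f_i$. They obey the same bound, whatever the width of the interval. Also $f_i$ and $S_i$ are at most $Me^{M\|\kappa_i\|}$ times their values at $\zeta^\circ$. This proves (a).

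For exact and right-censored times, $l_i$ is concave in $\kappa_i$. For a bounded interval,
$$l_i=-H_i(t_i^L)+g\big(\ln\{H_i(t_i^R)-H_i(t_i^L)\}\big),\qquad g(y)=\ln\{1-\exp(-e^y)\}.$$
The function $g$ is concave with $0<g'<1$. The Hessian of its argument is $\gamma^2$ times a covariance matrix of $\xi(t)$. Hence the Hessian of $l_i$ is at most $\gamma^2\sup_t\|\xi(t)\|^2\,\mathrm{Id}$. For small $\gamma$, the Hessian of (3.1) is then at most $-\Sigma^{-1}/2$, which proves (b).

The gradient of (3.1) at $\kappa_i=0$ has norm at most $M(1+\|\tilde z_i\|)$. By (b), the same bound holds for the maximiser $\hat\kappa_i$. By implicit differentiation, the derivatives of $p_i$ are polynomials in the bounded inverse Hessian and the derivatives of (3.1) at $\hat\kappa_i$. This proves (c). ∎

**Proof of Lemma A.2.** Put $\kappa_i=m_i+u$. The vector $u$ enters the hazard only through $\gamma\xi^\top u$. So, for some vector $b_i$,
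$$l_i(\zeta,m_i+u)=l_i(\zeta,m_i)+\gamma a_i^\top u+\gamma^2\big(b_i^\top u-\tfrac12u^\top W_iu\big)+O(|\gamma|^3e^{M\|u\|}).$$
The maximiser of (3.1) is $u=\gamma V_ia_i+O(\gamma^2)$, which gives
$$p_i=q_i+l_i(\zeta,m_i)+\tfrac12\gamma^2a_i^\top V_ia_i+O(|\gamma|^3).$$
Lemma A.1(a) allows us to expand $e^{l_i}$ under the integral over $u\sim N(0,V_i)$, which gives
$$\bar p_i=q_i+l_i(\zeta,m_i)+\tfrac12\gamma^2\{a_i^\top V_ia_i-\operatorname{tr}(V_iW_i)\}+O(|\gamma|^3).$$
Thus $p_i-\bar p_i=\gamma^2J_i/2+O(|\gamma|^3)$ for every $(\beta,\theta,\alpha)$ in the neighbourhood. Both functions are smooth, so the lemma follows. ∎

**Proof of Lemma A.3.** Let $\Gamma$ be the standard Gaussian law. Talagrand (1996) proved that every probability measure $\mu\ll\Gamma$ admits a coupling $X\sim\mu$, $U\sim\Gamma$ with $\mathbb E\|X-U\|^2\le2\,\mathrm{KL}(\mu\,\|\,\Gamma)$.

Take $d\mu/d\Gamma\propto e^{l(S^{1/2}x)}$, represent $m$ as $S^{1/2}U$, and insert $\kappa=S^{1/2}X$ in the definition of $Q_V$. Since $S^{1/2}V^{-1}S^{1/2}\preceq\mathrm{Id}$,
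$$\mathbb E\,Q_Vl(m)\ge\mathbb E\,l(S^{1/2}X)-\tfrac12\mathbb E\|X-U\|^2\ge\mathbb E\,l(S^{1/2}X)-\mathrm{KL}(\mu\,\|\,\Gamma)=\ln\mathbb E\,e^{l(m)}.\qquad∎$$
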